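\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks[3]

\title{The Capacity of Private Functional Repair\\ for Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secret sharing scheme spreads a message over $n$ nodes so that any $n-r$ of them can decode it and any $z$ of them learn nothing. When a node fails and no trusted party is available, the survivors must give its replacement a share by running a protocol. Huang and Bruck showed how to do this by letting the survivors talk to one another, and asked whether and how rate trades off against repair bandwidth in this interactive model. We determine the tradeoff exactly, for all $r,z\ge1$ and $n>r+z$, for \emph{private functional} repair of single failures over large fields. Here the new share may differ from the lost one, and no $z$ passive nodes may learn anything beyond their own shares. The optimum is attained by new linear two-round protocols, and the converse holds for nonlinear schemes with any number of rounds. We also consider the weaker requirement that only the message stay hidden. Under it, the same curve is optimal for threshold schemes ($n-r=z+1$) whose link loads depend only on which node failed. For all parameters we find the exact minimum bandwidth at optimal rate under this requirement, and show that a tradeoff always exists, also when the lost share must be restored exactly.
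\end{abstract}

\section{Introduction}
A storage system based on secret sharing keeps a message of $B$ symbols on $n$ nodes, each holding a share of $\alpha$ symbols. The message survives the loss of $r$ shares and is hidden from any $z$ nodes. Each time a node fails, the other nodes, called helpers, must supply a share to its replacement without exposing the message. This costs some number $\gamma$ of transmitted symbols. The basic design question is which pairs $(\alpha/B,\gamma/B)$ are possible.

Without secrecy, Dimakis et al.\ \cite{Dimakis10} answered this question for \emph{functional} repair, in which the new share need not equal the lost one. Work on secure regenerating codes adds an eavesdropper and keeps the one-round model, in which helpers send only to the new node. There the minimum bandwidth point is known \cite{Pawar11,Shah11}, as is the exact-repair tradeoff for some parameters \cite{Tandon16,Shao17}. A one-round repair shows the new node everything that is sent, and this forces a loss in rate.

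Huang and Bruck \cite{HB17} removed that loss by letting the helpers exchange messages. Their two-round protocol, built on secure multi-party computation \cite{BGW88,CCD88,FY92}, repairs linear schemes as black boxes, and they gave a lower bound within a factor of about two for schemes of optimal rate. They left open the bandwidth at lower rates, and asked whether this model has a tradeoff at all and how to characterize it. The same question arises for repairable threshold schemes, where larger shares have been used to save communication \cite{SW18,LS18}. The closest tight bounds concern the computation of a fixed function \cite{CK93,DPP16}. In particular, Sun \cite{Sun26} recently proved that a $z$-private sum among $n$ parties costs exactly $n(n-1)/(n-z)$ symbols per output symbol. This is the cost of repairing a parity-check code, and so corresponds to one end of the tradeoff when $r=1$. In general the inputs to a repair are correlated, and the function to be computed is itself part of the design.

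In this paper we determine the whole tradeoff for functional repair that is \emph{private} in the usual sense of multi-party computation: a repair tells a coalition of at most $z$ passive nodes nothing beyond its own shares. Nodes fail one at a time, all survivors may help, and the helpers keep their shares. Over large fields, the largest possible message size is
\begin{align}\label{eq:C}
C(\alpha,\gamma)=\sum_{t=r}^{n-z-1}\rho^*(t),\qquad
\rho^*(t)=\min\bigl\{\alpha,\ t\bigl(\beta-(t+z-1)\xi\bigr)\bigr\},
\end{align}
where, with $a$ ranging over integers,
\begin{align}\label{eq:xi}
\beta=\frac{\gamma}{n-1},\qquad
\xi=\max\Bigl\{0,\ \max_{n-z\le a\le n-1}\frac{\beta-\alpha/a}{a+z-1}\Bigr\}.
\end{align}
In our optimal schemes $\xi$ is the number of symbols that each helper sends to each other helper. Replacing $\xi$ by zero gives the cut-set bound of \cite{Pawar11}, and setting $z=0$ as well gives the formula of \cite{Dimakis10}.

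Table \ref{tab:1} shows an example. The two ends of the curve are reached by known constructions, but mixing these can be worse than the optimum by an unbounded factor. For $z=n-2$ and $\alpha/B\approx\sqrt n/2$, mixing needs $\gamma/B\approx n^2/2$, while the optimum is about $n^{3/2}/2$.

\begin{table}[ht]
\centering
\caption{Corner points of the optimal tradeoff for $(n,r,z)=(5,1,3)$.}
\label{tab:1}
\begin{tabular}{l|cccc}
storage $\alpha/B$ & $1$ & $3/2$ & $2$ & $4$\\
bandwidth $\gamma/B$ & $10$ & $7$ & $6$ & $4$\\
attained by & \cite{HB17} & this paper & this paper & \cite{Pawar11}
\end{tabular}
\end{table}

The construction reverses the order of design in \cite{HB17}. We first find linear maps that are unusually cheap to compute privately, and then build a code that can be repaired through these maps. For the converse, we regard everything seen by a coalition containing the new node as public discussion among the remaining helpers. An entropy potential from the theory of secret key agreement \cite{CN04,GA10} then shows how much those helpers must have said to each other in private.

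Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:protocol} presents the protocols and Section \ref{sec:code} the codes; when $n-r\le3$ the repair can also be made exact. Section \ref{sec:converse} proves the converse. Section \ref{sec:secure} turns to the weaker requirement of \cite{HB17}, that only the message stay hidden. Formula (\ref{eq:C}) is then still the capacity of threshold schemes whose link loads depend only on the failed node, but it can be exceeded for other parameters. For all parameters we prove a lower bound that is tight at optimal rate and shows that a tradeoff exists in the original model of \cite{HB17}.

\section{Private repair}\label{sec:model}
Throughout, $r,z\ge1$, $k=n-r-z\ge1$ and $d=n-1$. We write $c_S=(c_i)_{i\in S}$, and measure entropy in symbols of $\F$.

\begin{definition}\label{def:scheme}
\emph{(Repairable scheme)} An $(\alpha,\gamma,B)$ scheme encodes a uniform message $\bm m\in\F^B$, using randomness, into shares $\bm c=(c_1,\dots,c_n)$ with $c_i\in\F^\alpha$. Nodes then fail one at a time, in an arbitrary unending sequence. When node $e$ fails, a new node $e$ with no data runs a protocol with the helpers $D=[n]\setminus\{e\}$ over private pairwise links.
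\begin{itemize}
\item The protocol is a finite sequence of transmissions with prescribed senders, receivers and lengths, of total length at most $\gamma$. It may depend on the failures so far, which are public.
\item Each node $i$ has fresh independent coins $u_i$. What it sends is a function of its share, its coins and what it has received in this repair.
\item The new node computes a share $c'_e\in\F^\alpha$ from its coins and what it has received. The helpers keep their shares, $c'_D=c_D$.
\end{itemize}
At all times any $n-r$ shares must determine $\bm m$. The repair is \emph{exact} if $c'_e=c_e$ always.
\end{definition}

For a given repair, $Z_A$ denotes the coins of the nodes in $A$ together with all that they receive. At a given time, $V_A$ denotes everything that the current nodes in $A$ have seen since they joined the system, including any initial shares. The \emph{load} of a link is the number of symbols sent on it in one repair.

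\begin{definition}\label{def:private}
\emph{(Secure and private schemes)} A scheme is \emph{secure} if $I(\bm m;V_A)=0$ at all times for all $|A|=z$. It is \emph{private} if $I(\bm m;c_A)=0$ at all times for all $|A|=z$, and every repair satisfies
\begin{align}\label{eq:private}
I(\bm c';Z_A\mid c'_A)=0\qquad\text{for all } A\subset[n],\ |A|\le z.
\end{align}
\end{definition}

For a single exact repair, security is the requirement of \cite[Definition 1]{HB17}. Condition (\ref{eq:private}) is the standard one for passive multi-party computation, and the protocol of \cite{HB17} meets it (see the proof of Theorem \ref{thm:exact}). Note that a coalition consists of nodes that are present at the same time. It does not inherit the data of nodes that have failed.

\begin{lemma}\label{lem:compose}
Every private scheme is secure.
\end{lemma}
\begin{proof}
We show by induction on time that $I(\bm c;V_A\mid c_A)=0$ for all $|A|\le z$. Initially $V_A=c_A$. After a repair of $e$ the view of $A$ is $(V_{A^\circ},Z_A)$, where $A^\circ=A\setminus\{e\}$, and
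\begin{align*}
I(\bm c';V_{A^\circ},Z_A\mid c'_A)
\stackrel{(a)}{=}I(\bm c';V_{A^\circ}\mid c'_A,Z_A)
\le I(\bm c',Z_A;V_{A^\circ}\mid c_{A^\circ})
\stackrel{(b)}{\le} I(\bm c;V_{A^\circ}\mid c_{A^\circ})=0 .
\end{align*}
Step (a) uses (\ref{eq:private}), and (b) holds because $(\bm c',Z_A)$ is computed from $\bm c$ and fresh coins. Since $\bm c$ determines $\bm m$, we get $I(\bm m;V_A)\le I(\bm m;c_A)+I(\bm c;V_A\mid c_A)=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Every private $(\alpha,\gamma,B)$ scheme satisfies $B\le C(\alpha,\gamma)$. Conversely, for all rational $\alpha,\gamma>0$ there is an integer $N\ge1$ such that a private $(N\alpha,N\gamma,NC(\alpha,\gamma))$ scheme exists over every sufficiently large field. This scheme is linear, its repairs take at most two rounds, and its link loads depend only on the failed node.
\end{theorem}

The proof occupies the next three sections.

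\section{Two-round protocols}\label{sec:protocol}
In this section there is no code. The helpers, numbered $1,\dots,d$, hold arbitrary inputs.

\begin{definition}
\emph{(Combiner)} An $(\alpha,\gamma)$ combiner with profile $\rho$ consists of matrices $G_1,\dots,G_d$ with $\alpha$ rows each, and a protocol of bandwidth $\gamma$, such that:
\begin{itemize}
\item Any $t$ of the matrices, placed side by side, have rank $\rho(t)$.
\item If helper $i$ has input $\bm v_i$, the new node outputs $\sum_iG_i\bm v_i$.
\item For $|A|\le z$, the distribution of $Z_A$ depends only on the inputs of the helpers in $A$ and, if $A$ contains the new node, on the output.
\end{itemize}
\end{definition}

Combiners can be run in parallel, and then $\alpha$, $\gamma$ and $\rho$ add. In the \emph{plain} combiner each helper sends one symbol and the new node outputs all of them, so $\alpha=\gamma=d$ and $\rho(t)=t$.

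Call a pair of integers $(a,b)$ \emph{admissible} if $n-z\le a\le n-1$, $b\ge0$, and no integer in $[n-z,n-1]$ lies strictly between $a$ and $b$.

\begin{construction}\label{con:protocol}
\emph{(Two-sided combiner)} Let $(a,b)$ be admissible and $q\ge a+z$. Choose $\bm\phi_1,\dots,\bm\phi_{a+z}\in\F^a$, any $a$ of them independent, and $\bm\psi_1,\dots,\bm\psi_d\in\F^b$, any $\min\{b,d\}$ of them independent. Vandermonde vectors will do. The input of helper $i$ is a pair $\bm p_i\in\F^a$, $\bm w_i\in\F^b$.
\begin{itemize}
\item[1)] Helper $i$ picks pieces $p_{i,1},\dots,p_{i,a+z}\in\F$ uniformly at random subject to $\sum_jp_{i,j}\bm\phi_j=\bm p_i$. It sends $p_{i,j}$ to helper $j$ if $j\le d$ and $j\ne i$, and to the new node if $j>d$.
\item[2)] Helper $j$ sends $\bm y_j=\bm w_j+\sum_ip_{i,j}\bm\psi_i$ to the new node.
\item[3)] The new node forms $\bm y_j=\sum_ip_{i,j}\bm\psi_i$ for $j>d$, and outputs the $a\times b$ matrix
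\begin{align}\label{eq:output}
\sum_{j=1}^{a+z}\bm\phi_j\bm y_j^T=\sum_{i=1}^d\bigl(\bm p_i\bm\psi_i^T+\bm\phi_i\bm w_i^T\bigr).
\end{align}
\end{itemize}
\end{construction}

With $a=n-z$ and all $\bm w_i=0$ this is packed secret sharing as used in \cite{FY92,HB17}. There are two new features. The second input $\bm w_i$ is carried at no extra cost. Also, the new node may be given several pieces, so that a coalition can hold more than $z$ of them. Admissibility ensures that whatever these pieces reveal is already implied by the output. The linear map (\ref{eq:output}) is familiar from bipartite rigidity \cite{KNN16}.

\begin{theorem}\label{thm:protocol}
Construction \ref{con:protocol} is a combiner with
\begin{align*}
\alpha=ab,\qquad\gamma=d(a+b+z-1),\qquad\rho(t)=ab-(a-t)^+(b-t)^+ .
\end{align*}
In particular, $\rho(t)=\min\{ab,\,t(a+b-t)\}$ for $t<a$.
\end{theorem}
\begin{proof}
Each helper sends $a+z-1$ symbols in Step 1 and $b$ in Step 2. The inputs of a set of $t$ helpers generate the subspace $\langle\bm\phi_i\rangle\otimes\F^b+\F^a\otimes\langle\bm\psi_i\rangle$, with both spans taken over that set. Its codimension is $(a-t)^+(b-t)^+$. It remains to check the view of a set $A$ with $|A|\le z$.

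\emph{Case 1: $A$ does not contain the new node.} From each helper outside $A$, the coalition receives at most $z$ pieces. The vectors $\bm\phi_j$ of the other pieces span $\F^a$, so the received pieces are uniform whatever the input.

\emph{Case 2: $A$ contains the new node.} Let $M$ be the set of helpers outside $A$, and $\mu=|M|\in[n-z,n-1]$. Take two inputs that agree outside $M$ and have the same output. Let $P$ and $W$ be the matrices whose columns, indexed by $M$, are the differences of the $\bm p_i$ and of the $\bm w_i$. Let $\Phi$ and $\Psi$ have columns $\bm\phi_i$ and $\bm\psi_i$, $i\in M$. Equality of the outputs says that
\begin{align}\label{eq:kernel}
P\Psi^T+\Phi W^T=0.
\end{align}
We claim that some $\mu\times\mu$ matrix $\Pi$ satisfies
\begin{align}\label{eq:shift}
\Phi\Pi=P,\qquad\Pi\Psi^T=-W^T.
\end{align}
By admissibility, $\mu\ge\max\{a,b\}$ or $\mu\le\min\{a,b\}$. In the first case choose $R,L$ with $\Phi R=I$ and $L\Psi^T=I$, and put $\Pi=RP-(I-R\Phi)W^TL$. Then $\Phi\Pi=P$, and (\ref{eq:kernel}) gives $\Pi\Psi^T=-R\Phi W^T-(I-R\Phi)W^T=-W^T$. In the second case choose $R$ with $\Psi^TR=I$ and put $\Pi=-W^TR$. Then (\ref{eq:kernel}) gives $\Phi\Pi=P\Psi^TR=P$, and hence $\Phi(\Pi\Psi^T+W^T)=0$. Since $\Phi$ has independent columns, (\ref{eq:shift}) follows.

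Now fix the coins of $A$ and add $\Pi_{j,i}$ to $p_{i,j}$ for all $i,j\in M$. By the first identity in (\ref{eq:shift}), this is a bijection from the choices of pieces for one input to those for the other. It changes no piece that $A$ receives, and by the second identity it changes no $\bm y_j$. So $Z_A$ has the same distribution under both inputs.
\end{proof}

\section{Codes that attain the capacity}\label{sec:code}
We now turn any combiner into a storage scheme. As in \cite{Wu10}, we maintain a rank invariant, so that one finite field suffices for an unending sequence of failures. Given a profile $\rho$, put
\begin{align*}
f(s)=\sum_{j=0}^{s-1}\rho(d-j),\qquad B=f(n-r)-f(z)=\sum_{t=r}^{n-z-1}\rho(t).
\end{align*}

\begin{construction}\label{con:code}
\emph{(Scheme from a combiner)} Let $\bm s\in\F^{f(n-r)}$ consist of $f(z)$ uniform keys followed by the message. Node $i$ stores $c_i=C_i\bm s$, where $C_i$ is a public matrix with $\alpha$ rows. Write $C_S$ for the matrices $C_i$, $i\in S$, stacked, and $\tilde C_S$ for its key columns. To repair node $e$, index the matrices of the combiner by $D$ and run it on inputs $X_ic_i$. The output is the new share, so that
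\begin{align}\label{eq:update}
C'_e=\sum_{i\in D}G_iX_iC_i .
\end{align}
The initial $C_i$, and the public matrices $X_i$ of each repair, are chosen so that at all times
\begin{align}
\rank C_S&\ge f(|S|)&&\text{for }|S|\le n-r,\label{eq:I1}\\
\rank\tilde C_S&\ge f(|S|)&&\text{for }|S|\le z,\label{eq:I2}\\
\rank C_S&\le f(|S|)&&\text{for }|S|\le z.\label{eq:I3}
\end{align}
\end{construction}

To show that such choices exist we use a cut-set formula of the kind known for linear deterministic networks \cite{ADT11}. Write $G_T$ for the matrices $G_i$, $i\in T$, side by side.

\begin{lemma}\label{lem:rank}
Let $G_i,C_i$, $i\in L$, be matrices over $\F$, and let the entries of the $X_i$ be independent indeterminates. Then
\begin{align*}
\rank\sum_{i\in L}G_iX_iC_i\ \ge\ \min_{T\subset L}\bigl(\rank C_T+\rank G_{L\setminus T}\bigr).
\end{align*}
\end{lemma}
\begin{proof}
The sum has the form $\sum_\nu X_\nu\bm g_\nu\bm h_\nu$, with one indeterminate for each choice of $i$, a column $\bm g_\nu$ of $G_i$ and a row $\bm h_\nu$ of $C_i$. By the linear case of the matroid intersection theorem \cite{Lovasz89}, the rank of such a matrix is the minimum, over index sets $J$, of $\dim\langle\bm g_\nu:\nu\in J\rangle+\dim\langle\bm h_\nu:\nu\notin J\rangle$. For any $J$ and any $i$, the first span contains all columns of $G_i$ or the second contains all rows of $C_i$. Otherwise some $\nu$ could lie neither in $J$ nor outside it. Let $T$ be the set of $i$ for which the second alternative holds.
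\end{proof}

\begin{theorem}\label{thm:code}
For any $(\alpha,\gamma)$ combiner over a field of size $q>2^n\alpha$, the choices in Construction \ref{con:code} can be made, and the result is a private $(\alpha,\gamma,B)$ scheme.
\end{theorem}
\begin{proof}
We first show that (\ref{eq:I1}) and (\ref{eq:I2}) can be preserved. Only sets $S=J\cup\{e\}$ with $J\subset D$ are affected. Apply Lemma \ref{lem:rank} with $L=D\setminus J$, modulo the row space of $C_J$. For indeterminate $X_i$ it gives
\begin{align*}
\rank C'_S\ \ge\min_{J\subset J'\subset D}\bigl(\rank C_{J'}+\rho(d-|J'|)\bigr).
\end{align*}
The term $J'=J$ is at least $f(|J|)+\rho(d-|J|)=f(|S|)$. Every other $J'$ contains a set of size $|S|$, so its term is also at least $f(|S|)$. Thus (\ref{eq:I1}) holds for $S$ whenever a certain minor, a nonzero polynomial of degree at most $\alpha$ in the entries of the $X_i$, does not vanish. The same argument applies to the key columns. The product of these at most $2^n$ polynomials has degree less than $q$, so it is nonzero at some point over $\F$.

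For every choice of the $X_i$, (\ref{eq:update}) also gives
\begin{align}\label{eq:upper}
\rank C'_{J\cup\{e\}}\le\rank C_J+\rank G_{D\setminus J}=\rank C_J+\rho(d-|J|),
\end{align}
so (\ref{eq:I3}) is preserved.

For the initial matrices, cut an $n\alpha\times f(n-r)$ Vandermonde matrix into $n$ blocks of rows. These satisfy (\ref{eq:I1}) and (\ref{eq:I2}) because $f(s)\le s\alpha$. Before storing any data, apply the above update to $e=1,\dots,n$ in turn. Then (\ref{eq:I3}) holds too, by induction on $|S|$ using (\ref{eq:upper}) with $e=\max S$.

By (\ref{eq:I1}), any $n-r$ shares determine $\bm s$. For $|A|=z$, (\ref{eq:I2}) and (\ref{eq:I3}) show that the key columns of $C_A$ span its column space, so $c_A$ is independent of $\bm m$. Finally, $\bm c'$ is a function of $c_D$, and the distribution of $Z_A$ given $c_D$ depends only on $c'_A$. This is (\ref{eq:private}).
\end{proof}

\begin{proof}[Proof of achievability in Theorem \ref{thm:main}]
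If $\xi=0$, then $\alpha\ge\gamma$ and $\rho^*(t)=t\beta$. Apply Theorem \ref{thm:code} to $N\beta$ plain combiners.

If $\xi>0$, let $a$ attain the maximum in (\ref{eq:xi}) and put $b=\alpha/(a\xi)$, a positive rational. Then
\begin{align}\label{eq:param}
\alpha=\xi ab,\qquad\beta=\xi(a+b+z-1),\qquad\rho^*(t)=\xi\min\{ab,\,t(a+b-t)\}.
\end{align}
For every integer $\mu\in[n-z,n-1]$ we have $\beta-\alpha/\mu\le(\mu+z-1)\xi$, which by (\ref{eq:param}) reads $(\mu-a)(\mu-b)\ge0$. So no such $\mu$ lies strictly between $a$ and $b$, and both $(a,\lfloor b\rfloor)$ and $(a,\lceil b\rceil)$ are admissible.

For fixed $a$, $\xi$ and integer $t<a$, the three expressions in (\ref{eq:param}) are affine in $b$ between consecutive integers, since the two terms of the minimum cross only at $b=t$. Choose $N$ to clear denominators. Run $N\xi$ copies of Construction \ref{con:protocol} in parallel, with second parameters $\lfloor b\rfloor$ and $\lceil b\rceil$ averaging to $b$. This is an $(N\alpha,N\gamma)$ combiner with profile $N\rho^*(t)$ for $t\le n-z-1$. Now apply Theorem \ref{thm:code}.
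\end{proof}

We can also list the points that generate the curve. Let $Q_0$ and $Q(a,b)$ be the triples $(\alpha,\gamma,B)$ obtained from the plain combiner and from Construction \ref{con:protocol}. Admissible pairs with $b\ge a$ are redundant. Indeed, $Q(a,a+1)=Q(a+1,a)$ and $2Q(a,a)=Q(a,a-1)+Q(a+1,a)$ for $a<d$, while $Q(d,b)=Q(d,d-1)+(b-d+1)Q_0$ for $b\ge d$. Pairs with $0<b<r$ have the same $\alpha/B=1/k$ as $Q(n-z,r)$ and a larger $\gamma/B$. After division by $B$, the tradeoff is therefore the lower convex envelope of the $n-r$ points
\begin{align}\label{eq:corners}
Q\bigl(\max\{n-z,b+1\},\,b\bigr)\quad(r\le b\le n-2)\qquad\text{and}\qquad Q_0 .
\end{align}
For $z=n-2$ these are $\bigl(\frac{b+1}2,\,(n-1)(1+\frac{n-2}{2b})\bigr)$ and $(n-1,n-1)$, which gives the examples in the introduction.

\begin{theorem}\label{thm:exact}
Up to scaling, and over large fields, the points $Q_0$, $Q(n-1,n-2)$ and $Q(n-z,r)$ are attained by private schemes with exact repair. Hence exact repair attains the whole tradeoff of Theorem \ref{thm:main} when $n-r\le3$.
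\end{theorem}
\begin{proof}
It suffices to give a linear code with an exact repair protocol that is private for all inputs, in which any $s\le n-r$ nodes have rank $f(s)$. Multiplying its generator matrix by a generic matrix with $f(n-r)$ columns then gives (\ref{eq:I1})--(\ref{eq:I3}) and keeps the repair valid.

For $Q_0$, let each pair of nodes hold one common symbol, as in \cite{Pawar11}.

For $Q(n-1,n-2)$, put two independent words of the length-three parity-check code on each triple of nodes. This is a layered code \cite{Tian15}. A node adds rank $d(d-1)-j(j-1)=\rho(d-j)$ to any $j$ others. In Construction \ref{con:protocol}, take $\bm\phi_1,\dots,\bm\phi_d$ to be the unit vectors of $\F^d$, and the $\bm\psi_i$ their images in $\F^d/\langle\bm 1\rangle\cong\F^{d-1}$. Represent $\bm w_j$ in $\F^d$, and set the coordinates $\bm p_j(j)$ and $\bm w_j(j)$ to zero. The output is then equivalent to the list of sums $\bm p_i(j)+\bm w_j(i)$, $i\ne j$. These are two sums for each pair of helpers, which is what exact repair needs.

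For $Q(n-z,r)$, take an MDS array code of dimension $n-r$ and node size $\alpha_0$ that is repaired by reading $\alpha_0/r$ symbols from each helper \cite{YB17}; for $r=1$, take a parity-check code. Repair $n-z$ copies of it together by \cite[Construction 5]{HB17}. That is, each helper packs corresponding symbols of the copies into a linear sharing with $n$ pieces and $z$ keys, and gives one piece to each node. Each node applies the repair function to its pieces, and the helpers send their results to the new node. Thus $\alpha=(n-z)\alpha_0$ and $\gamma=d^2\alpha_0/r+d\alpha_0$, as required.

To see that this last protocol is private, fix $z$ positions containing $A$. Given two inputs that agree on $A$, shift each sharing by the unique sharing of the input difference that vanishes at these positions. The pieces held by $A$ do not change. The results change by a sharing of the output difference that vanishes at $z$ positions, and this is zero when the outputs agree.

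For $n-r\le3$ these points exhaust (\ref{eq:corners}), and independent copies give their mixtures.
\end{proof}

\section{Lower bound on private repair bandwidth}\label{sec:converse}
We begin with two lemmas that hold for every protocol. Fix a repair of node $e$ and a proper subset $A$ of $D$, and write
\begin{align*}
M=D\setminus A,\qquad\mu=|M|,\qquad Z=Z_{A\cup\{e\}}.
\end{align*}
The first lemma says that if $A\cup\{e\}$ learns much about the shares in $M$ jointly but little about small sets of them, then there is heavy traffic inside $M$. Its proof uses the potential method of \cite{GA10} with an entropy functional of the type in \cite{CN04}.

\begin{lemma}\label{lem:key}
Let $U$ determine $c_A$, and let the coins of the repair be independent of $(U,c_D)$. Let $x_M$ be the average load of the $\mu(\mu-1)$ directed links inside $M$, or $0$ if $\mu=1$. For a uniformly random $S\subset M$ of size $s$,
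\begin{align}
\E\,I(c_S;Z\mid U)&\ge\frac s\mu I(c_M;Z\mid U)-s(\mu-s)x_M,\label{eq:key1}\\
\E\,I(c_M;Z\mid U,c_S)&\le(\mu-s)\Bigl(\frac1\mu I(c_M;Z\mid U)+sx_M\Bigr).\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
The two inequalities are equivalent by the chain rule. For states $\sigma_i$, $i\in M$, and a record $R$, define
\begin{align*}
\Delta(\sigma\mid R)=\E\,H(\sigma_S\mid R)-\frac s\mu H(\sigma_M\mid R).
\end{align*}
Start with $\sigma_i=c_i$ and $R=U$, and follow the protocol.

\emph{Coins.} Append the coins of $A\cup\{e\}$ to $R$, and $u_i$ to each $\sigma_i$. By independence, and since $\Pr(i\in S)=s/\mu$, this leaves $\Delta$ unchanged.

From now on, each transmission from $M$ to $A\cup\{e\}$ is appended to $R$, and each transmission inside $M$ to the state of its receiver. Whatever $A\cup\{e\}$ sends is then a function of $R$, and whatever $i\in M$ sends is a function of $(\sigma_i,R)$.

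\emph{A transmission $w$ from $i\in M$ to $A\cup\{e\}$.} The entropy $H(\sigma_M\mid R)$ drops by $H(w\mid R)$. So does $H(\sigma_S\mid R)$ if $i\in S$, and otherwise it does not increase. Hence $\Delta$ does not increase.

\emph{A transmission $w$ from $i$ to $j$ inside $M$.} The entropy $H(\sigma_M\mid R)$ is unchanged. The entropy $H(\sigma_S\mid R)$ changes only if $j\in S$ and $i\notin S$, and then by at most the length of $w$. This event has probability $s(\mu-s)/(\mu(\mu-1))$. Together these transmissions raise $\Delta$ by at most $s(\mu-s)x_M$.

\emph{Erasure.} At the end, replace the states $\sigma_i$ by $c_i$ one at a time. Each replacement lowers $H(\sigma_M\mid R)$ by $H(\sigma_i\mid c_i,\sigma_{M\setminus\{i\}},R)$. If $i\in S$ it lowers $H(\sigma_S\mid R)$ by $H(\sigma_i\mid c_i,\sigma_{S\setminus\{i\}},R)$, which is no smaller. Hence $\Delta$ does not increase.

The final record is equivalent to $(U,Z)$. So $\Delta(c\mid U,Z)\le\Delta(c\mid U)+s(\mu-s)x_M$, which is (\ref{eq:key1}).
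\end{proof}

\begin{lemma}\label{lem:cut}
$I(c_M;Z\mid c_A,Z_A)$ is at most the number of symbols exchanged between $e$ and $M$.
\end{lemma}
\begin{proof}
Let $Y$ be those symbols. Given $(c_A,u_A)$, the variables $u_e$ and $(c_M,u_M)$ are independent. Reveal the transmissions in $Z_A$ and $Y$ in order. Each is a function of what is already revealed and of just one of $u_e$ and $(c_M,u_M)$, so conditional independence is preserved. Thus $I(c_M;u_e\mid c_A,Z_A,Y)=0$. Since $Z$ is a function of $(c_A,Z_A,Y,u_e)$, we get $I(c_M;Z\mid c_A,Z_A)\le H(Y)$.
\end{proof}

Let $x$ be the average load of a directed link between two helpers. Let $y$ be the average number of symbols exchanged, in both directions together, between a helper and the new node. Then
\begin{align}\label{eq:budget}
y+(d-1)x\le\beta.
\end{align}
If $A$ is a uniformly random set of a given size and $\mu\ge2$, then $\E\,x_M=x$. If $\mu=1$, the terms containing $x_M$ vanish. The next lemma eliminates $x$ and $y$.

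\begin{lemma}\label{lem:elim}
Let $1\le t\le n-z-1$, and let $x,y$ satisfy (\ref{eq:budget}). Suppose that $\eta\le\alpha$ and
\begin{align}
\eta&\le t\bigl(y+(d-z-t)x\bigr),\label{eq:e1}\\
\eta&\le t\bigl(\alpha/a+(a-t)x\bigr)\quad\text{for all integers }a\in[n-z,n-1].\label{eq:e2}
\end{align}
Then $\eta\le\rho^*(t)$.
\end{lemma}
\begin{proof}
If $x\ge\xi$, then (\ref{eq:budget}) and (\ref{eq:e1}) give $\eta\le t(\beta-(t+z-1)x)\le t(\beta-(t+z-1)\xi)$. If $0\le x<\xi$, let $a$ attain the maximum in (\ref{eq:xi}). Then (\ref{eq:e2}) gives $\eta\le t(\alpha/a+(a-t)\xi)=t(\beta-(t+z-1)\xi)$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:main}]
\emph{Step 1: one repair.} Fix any repair and $r\le t\le n-z-1$. For a uniformly random $J\subset D$ of size $d-t$, we claim that
\begin{align}\label{eq:one}
\eta:=\E\,I(c'_e;c_D\mid c_J)\le\rho^*(t).
\end{align}
Clearly $\eta\le\alpha$. Generate $J$ as $A\cup S$, where $A$ is a random set of a given size at most $z$, and $S\subset M$ is a random set of size $\mu-t$. Since $Z$ determines $c'_e$, inequality (\ref{eq:key2}) with $U=c_A$ gives
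\begin{align*}
\eta\le t\Bigl(\frac1\mu\E\,I(c_M;Z\mid c_A)+(\mu-t)x\Bigr).
\end{align*}
If $|A|<z$, privacy against $A\cup\{e\}$ gives $I(c_M;Z\mid c_A)\le H(c'_e)\le\alpha$. This proves (\ref{eq:e2}) with $a=\mu$. If $|A|=z$, privacy against $A$ gives $I(c_M;Z_A\mid c_A)=0$, so $\E\,I(c_M;Z\mid c_A)\le\mu y$ by Lemma \ref{lem:cut}. This proves (\ref{eq:e1}). Lemma \ref{lem:elim} now gives (\ref{eq:one}).

\emph{Step 2: many repairs.} Let the failed nodes be independent and uniform on $[n]$. All entropies below are computed for a fixed failure sequence and fixed sets, and then averaged. Let $H_s(\tau)$ be the average entropy of $s$ shares after $\tau$ repairs. Let $h_j(\tau)$ be the average of $H(c'_e\mid c_J)$ in the next repair, over $J\subset D$ of size $j$. A random $s$-set contains the next failed node with probability $s/n$, so
\begin{align*}
H_s(\tau+1)=\Bigl(1-\frac sn\Bigr)H_s(\tau)+\frac sn\bigl(H_{s-1}(\tau)+h_{s-1}(\tau)\bigr).
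\end{align*}
Let a bar denote the mean over $0\le\tau<L$. Since $0\le H_s\le n\alpha$, summing over $\tau$ yields
\begin{align}\label{eq:stat}
\bar H_s-\bar H_{s-1}=\bar h_{s-1}+O(1/L),\qquad1\le s\le n.
\end{align}
At any time, for disjoint sets $A$ and $S$ of sizes $z$ and $k$,
\begin{align*}
B\stackrel{(a)}{=}H(c_S\mid c_A)-H(c_S\mid c_A,\bm m)
\stackrel{(b)}{\le}H(c_S\mid c_A)-\sum_{i\in S}H(c_i\mid c_{[n]\setminus\{i\}}).
\end{align*}
Step (a) holds because $c_A$ is independent of $\bm m$ and $c_{A\cup S}$ determines it. Step (b) uses the chain rule and the fact that any $n-1$ shares determine $\bm m$. Averaging and applying (\ref{eq:stat}),
\begin{align*}
B\le\bar H_{n-r}-\bar H_z-k(\bar H_n-\bar H_{n-1})=\sum_{j=z}^{n-r-1}(\bar h_j-\bar h_d)+O(1/L).
\end{align*}
The difference $\bar h_j-\bar h_d$ is an average of $I(c'_e;c_D\mid c_J)$ with $|J|=j$, so it is at most $\rho^*(d-j)$ by (\ref{eq:one}). Letting $L\to\infty$ gives $B\le C(\alpha,\gamma)$.
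\end{proof}

\section{Lower bounds on secure repair bandwidth}\label{sec:secure}
A secure scheme may let a coalition learn about other shares, provided that it learns nothing about the message. For threshold schemes with a fixed traffic pattern, this freedom does not help.

\begin{theorem}\label{thm:threshold}
Let $n-r=z+1$. Every secure scheme whose link loads depend only on the failed node satisfies $B\le C(\alpha,\gamma)$. Hence (\ref{eq:C}) is also the capacity of this class of schemes.
\end{theorem}
\begin{proof}
Achievability follows from Theorem \ref{thm:main} and Lemma \ref{lem:compose}. For the bound, note that $r=d-z$ and $C=\rho^*(r)$. Average $x$ and $y$ over the failed node as well, so that (\ref{eq:budget}) still holds. We check the hypotheses of Lemma \ref{lem:elim} for $\eta=B$ and $t=r$.

In the first repair, let $A$ be any $z$ helpers. The message is independent of $(c_A,Z_A)$ and determined by $(c_A,c'_e)$. So $B\le\alpha$. It is also determined by $c_D$, so $B\le I(c_M;Z\mid c_A,Z_A)$. Lemma \ref{lem:cut} and averaging give $B\le ry$, which is (\ref{eq:e1}).

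For (\ref{eq:e2}), fix $0\le i<z$. Choose distinct nodes $e_1,\dots,e_z$ uniformly at random and put $A_j=\{e_1,\dots,e_j\}$. Starting from the initial state, let $e_{i+1},\dots,e_z$ fail in this order. Put $U_i=c_{A_i}$ and $U_{j+1}=(U_j,Z_j)$, where $Z_j$ is the view of $A_{j+1}$ in the repair of $e_{j+1}$. Thus $U_j$ is all that $A_j$ has seen before that repair. Let $M_j=[n]\setminus A_{j+1}$, a set of $d-j$ nodes that still hold their initial shares. Define
\begin{align*}
\lambda_j=\frac{\E\,I(c_{M_j};Z_j\mid U_j)}{d-j},\qquad g_j=\E\,H(c_l\mid U_j),
\end{align*}
where $l$ is uniform outside $A_j$. The assumption on the loads gives $\E\,x_{M_j}=x$.

For $S\subset M_j$ of size $z-j$, security makes $\bm m$ independent of $(U_j,c_S)$. Each of $(U_j,c_S,Z_j)$ and $(U_j,c_{M_j})$ determines $\bm m$. So $B\le I(c_{M_j};Z_j\mid U_j,c_S)$, and (\ref{eq:key2}) gives $B\le r(\lambda_j+(z-j)x)$. Then (\ref{eq:key1}) with $s=1$ gives
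\begin{align*}
g_j-g_{j+1}\ge\lambda_j-(d-j-1)x\ge\frac Br-\bigl(r+2(z-j)-1\bigr)x .
\end{align*}
We have $g_i\le\alpha$. Also $g_z\ge B$, because $\bm m$ is independent of $U_z$ and determined by $(U_z,c_l)$. Summing over $i\le j<z$ and writing $w=z-i$,
\begin{align*}
\alpha-B\ge\frac{wB}r-w(r+w)x,\qquad\text{that is,}\qquad B\le r\Bigl(\frac\alpha{r+w}+wx\Bigr).
\end{align*}
This is (\ref{eq:e2}) with $a=r+w$, which takes every integer value in $[n-z,n-1]$.
\end{proof}

The restriction to threshold schemes cannot simply be dropped. For $(n,r,z)=(41,20,1)$, the secure minimum storage code of \cite{Shah11} has $(\alpha,\gamma,B)=(20,40,380)$, whereas $C(20,40)=364.125$. The next bound holds for all parameters. Its proof looks at a single repair, so it applies directly to the model of \cite{HB17}.

\begin{theorem}\label{thm:secure}
Every secure $(\alpha,\gamma,B)$ scheme satisfies
\begin{align}\label{eq:secure}
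\gamma\ge\frac{(n-1)(n+r-1)}r\Bigl(\frac\alpha{n-z}-\frac{k\alpha-B}k\Bigr).
\end{align}
At the optimal rate $B=k\alpha$, the least value of $\gamma/\alpha$ over all secure schemes is $\frac{(n-1)(n+r-1)}{r(n-z)}$, for both exact and functional repair.
\end{theorem}
\begin{proof}
Put $\delta=k\alpha-B$ and $\theta=\alpha/(n-z)-\delta/k$. In the first repair, let $A$ be a random set of $z-1$ or $z$ helpers, and $S\subset M$ a random set with $|A|+|S|=n-r-1$. The shares of $A\cup S$ carry at most $(k-1)\alpha$ symbols of information about $\bm m$, since any $z$ of them carry none. Each of $(c_A,c_S,Z)$ and $c_D$ determines $\bm m$. Hence
\begin{align}\label{eq:need}
I(c_M;Z\mid c_A,c_S)\ge H(\bm m\mid c_A,c_S)\ge\alpha-\delta .
\end{align}

\emph{Case 1: $|A|=z-1$.} Here $s=k$ and $\mu=k+r=n-z$. Security against $A\cup\{e\}$ gives $B\le H(c_S\mid c_A,Z)\le k\alpha-I(c_S;Z\mid c_A)$, so $I(c_S;Z\mid c_A)\le\delta$. By (\ref{eq:key1}), the chain rule and (\ref{eq:need}),
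\begin{align*}
krx\ge\frac k\mu\E\,I(c_M;Z\mid c_A,c_S)-\frac r\mu\E\,I(c_S;Z\mid c_A)\ge\frac{k(\alpha-\delta)-r\delta}\mu=k\theta .
\end{align*}

\emph{Case 2: $|A|=z$.} Here $s=k-1$ and $\mu-s=r$. Every $T\subset M$ of size $k$ has $H(c_T\mid c_A,\bm m)=H(c_T\mid c_A)-B\le\delta$. Therefore
\begin{align*}
I(c_M;Z_A\mid c_A)\stackrel{(a)}{\le}H(c_M\mid c_A,\bm m)\stackrel{(b)}{\le}\frac{\mu\delta}k,
\end{align*}
where (a) uses security against $A$ and (b) is Han's inequality. Combining this with Lemma \ref{lem:cut}, (\ref{eq:key2}) and (\ref{eq:need}) gives $\alpha-\delta\le r(y+\delta/k+(k-1)x)$, or equivalently $r(y+(k-1)x)\ge(n-z)\theta$.

By (\ref{eq:budget}) and the two cases,
\begin{align*}
r\beta\ge r\bigl(y+(k-1)x\bigr)+(d-k)rx\ge(n-z+d-k)\theta=(n+r-1)\theta,
\end{align*}
which is (\ref{eq:secure}). The point $Q(n-z,r)$ has $\delta=0$ and meets the bound, and Theorem \ref{thm:exact} attains it with exact repair.
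\end{proof}

Thus the protocol of Huang and Bruck, applied to a minimum storage regenerating code, is exactly optimal among rate-optimal schemes. For $r=1$ the value $n(n-1)/(n-z)$ agrees with Sun's theorem \cite{Sun26}. Theorem \ref{thm:secure} also shows that the model of \cite{HB17} always has a tradeoff. If $B/\alpha$ tends to its optimal value $k$ along a sequence of secure schemes, then
\begin{align*}
\liminf\frac\gamma B\ge\frac{d(n+r-1)}{kr(n-z)}>\frac d{kr},
\end{align*}
whereas the exact-repair scheme at $Q_0$ has $\gamma/B\le d/(kr)$.

\section{Concluding Remarks}
We have found the capacity of secret sharing under private functional repair of single failures. Two rounds and linear operations suffice at every point of the curve, and neither further interaction nor nonlinear coding improves it.

Two parts of the question in \cite{HB17} remain open. For $k\ge2$ we do not know the full tradeoff of schemes that are secure but not private, and Section \ref{sec:secure} shows that it can differ from (\ref{eq:C}). For $n-r\ge4$ we do not know whether exact repair reaches the remaining points in (\ref{eq:corners}). Without secrecy, one-round exact repair can fall short of functional repair \cite{Tian14}, and the recent solution of the case $r=1$ \cite{Tian26} may be a place to start. Repair with fewer than $n-1$ available helpers, and repair against active adversaries, are also outside our model.

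\end{document}
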